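\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\W}{\mathcal W}
\newcommand{\Safe}{\mathcal C}
\newcommand{\Rate}{\mathcal E}
\newcommand{\Rlin}{\tilde R}
\newcommand{\reals}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\title{MetaRidge: Optimal Variance Bounds\\ for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $d$ dimensions, MetaGrad has regret $O(\sqrt{dV\ln T}+d\ln T)$, where $V$ is a variance that depends on the comparator, and also $O(\sqrt{T\ln\ln T})$. We identify the optimal form of such guarantees. When the domain and the gradients lie in the unit ball, a new algorithm, MetaRidge, has regret $O(\sqrt{v\ln\det(I+F/v)}+\ln T)$, where $v=\max\{V,1\}$ and $F$ is the gradient covariance matrix. It needs neither the horizon nor a gradient bound. A lower bound matches the leading term up to an absolute constant, for every $v$ and every $F$. When the eigenvalues of $F$ decay polynomially, the resulting rates improve on MetaGrad's by a power of $T$. For arbitrary spectra the additive term drops to $\sqrt{d\ln T}+\ln T$, and we show that a term of order $\sqrt d$ cannot be avoided. Finally, a coordinate version of MetaRidge attains both guarantees of coordinate MetaGrad on arbitrary compact convex domains, as asked for by Van Erven, Koolen and Van der Hoeven.
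\end{abstract}

\section{Introduction}

In online convex optimization a learner picks points $w_1,w_2,\ldots$ from a convex domain in $\reals^d$. After picking $w_t$ it is shown a subgradient $g_t$ of a convex loss $f_t$ at that point. Its regret with respect to a comparator $u$ is $R_T^u=\sum_{t=1}^T(f_t(w_t)-f_t(u))$. This is of order $\sqrt T$ in the worst case, but it can be far smaller if the losses are curved or come from a benign distribution. An adaptive method should find the smaller rate without being told which case it is in.

\citet{metagrad21} showed that one inequality accounts for many such cases. Define the linearized regret $\Rlin_T^u\ge R_T^u$, the variance and the gradient covariance matrix by
\[
\Rlin_T^u=\sum_{t=1}^T(w_t-u)^\top g_t,\qquad
V_T^u=\sum_{t=1}^T\big((w_t-u)^\top g_t\big)^2,\qquad
F_T=\sum_{t=1}^Tg_tg_t^\top ,
\]
and suppose for now that the domain and the gradients lie in the Euclidean unit ball. By their main theorem, MetaGrad satisfies both
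\begin{equation}\label{eq:mg}
\Rlin_T^u=O\Big(\sqrt{V_T^u\,d\ln(T/d)}+d\ln(T/d)\Big)
\qquad\text{and}\qquad
\Rlin_T^u=O\big(\sqrt{T\ln\ln T}\big).
\end{equation}
These are two estimates of a finer bound, which holds for a grid of learning rates $\eta$:
\begin{equation}\label{eq:mggrid}
\Rlin_T^u\le\eta V_T^u+\frac{\ln\det(I+2\eta^2F_T)+\Theta(\ln\ln T)}{\eta}.
\end{equation}
Later work has removed the $\ln\ln T$ and simplified the algorithm. To our knowledge, however, the best possible dependence on $V_T^u$ and $F_T$ has not been determined. We show that it is
\[
\Rate(v,F)=\sqrt{v\ln\det(I+F/v)}.
\]
Our main result, Theorem~\ref{thm:main}, implies that an algorithm we call \emph{MetaRidge} guarantees
\begin{equation}\label{eq:rough}
\Rlin_T^u\le100\,\Rate(V_T^u\vee1,F_T)+9\ln(1+T)\qquad\text{for all $T$ and $u$},
\end{equation}
where $\vee$ is the maximum. Conversely, for every $v$ and $F$, every algorithm on the unit ball can be forced to incur regret $\Rate(v,F)/15$ while $V_T^u\le v$ and $F_T\preceq F$ (Theorem~\ref{thm:lower}). The two bounds agree up to a constant for all $v\ge\ln(1+T)$.

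The gain over \eqref{eq:mggrid} can be polynomial. For exp-concave losses in high dimension, with the $i$-th eigenvalue of $F_T$ of order $T/i^2$, bound \eqref{eq:rough} gives regret $O(T^{1/3})$, while \eqref{eq:mggrid} gives nothing below $\sqrt T$. With no assumption on the spectrum, \eqref{eq:rough} gives
\begin{equation}\label{eq:worst}
\Rlin_T^u=O\bigg(\sqrt{V_T^u\,d\ln\Big(1+\frac{T}{dV_T^u}\Big)}+\sqrt{d\ln(1+T/d)}+\ln(1+T)\bigg).
\end{equation}
This is always $O(\sqrt T)$, so a single expression improves both halves of \eqref{eq:mg}. Its additive term grows like $\sqrt d$, and Theorem~\ref{thm:additive} shows that this power of $d$ is necessary.

The improvement comes from adapting to a different parameter. A second-order method regularizes $F_T$ by a ridge $\epsilon I$, and the best ridge is $\epsilon\approx V_T^u$. MetaGrad ties the ridge to the learning rate through $\epsilon\approx\eta^{-2}$, which for the ideal $\eta$ is too small by a factor equal to the log-determinant. In homogeneous coordinates the learning rate disappears, and each $\epsilon$ corresponds to an ellipsoid in which a regret vector should stay. MetaRidge keeps that vector in a smoothed intersection of these ellipsoids. We weigh them by the improper prior $\epsilon^{3/4}$, under which the cost of selecting $\epsilon$ is at most a constant plus its own log-determinant.

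The algorithm works with convex sets and does not average expert predictions, so it also applies to products of such sets. This yields a coordinate version with a separate variance bound for each coordinate on any compact convex domain (Theorem~\ref{thm:coord}). \citet[Section~7.2.1]{metagrad21} obtain such bounds for rectangles and pose other domains as an open problem.\footnote{Section and theorem numbers for that paper refer to its arXiv version.}

\subsection{Related Work}

MetaGrad was introduced by \citet{metagrad16} and made Lipschitz-adaptive by \citet{mke19}. \citet{maler} obtain the rates $\sqrt T$, $d\ln T$ and $\ln T$ for convex, exp-concave and strongly convex losses with one algorithm. We borrow their idea of carrying a second, isotropic variance. \citet{clw21} and \citet{unigrad} add optimism and adaptation to gradient variation, which we do not consider. The diagonal variant of \citet{metagrad16} is analyzed in terms of the total of the coordinate variances, whereas we bound each coordinate separately.

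The closest work is by \citet{yang26}, who attain the three rates above with a single learner. Their potential adds a Euclidean norm to the exponential of a second-order norm minus its stability cost. Each term of our potential has this exponential form. They state only the three rates, but as we read it, the proof of their Theorem~2 gives $\Rlin_T^u=O(\sqrt{V_T^u\,d\ln T}+\sqrt d\ln T)$ together with $O(\sqrt T)$. They use one ridge, of size $O(\ln T)$, and their bounds do not adapt to the spectrum. Both \eqref{eq:rough} and \eqref{eq:worst} improve on this. On the other hand, they have a version that needs no bound on the domain, and we do not.

Homogeneous coordinates connect regret to the approachability theory of \citet{blackwell}; see \citet{abh11}, \citet{gk21} and \citet{gko26}. \citet{asgari26} and \citet{yang26} use them to eliminate the grid of learning rates, and \citeauthor{asgari26} controls the isotropic variance by a Schur complement, as we do in Lemma~\ref{lem:stab}. For one fixed ellipsoid, our argument is that of the second-order perceptron \citep{ccg05}, which \citet{sakaue26a} applies to contextual recommendation. Lemma~\ref{lem:step} is an inequality of the Burkholder type studied by \citet{frs18}. Gradient clipping is due to \citet{cutkosky19}.

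Log-determinant bounds with a fixed, tunable ridge are standard for Online Newton Step and its kernel version \citep{ons,clv17}. \citet[Section~9]{metagrad21} suggest a second grid over the prior variance of their experts. Such a grid could be used to untie $\epsilon$ from $\eta$, but it would keep the $\ln\ln T$ and an additive term linear in the log-determinant. \citet{sakaue26b} gives minimax optimal bounds in terms of the negative parts of $(w_t-u)^\top g_t$. That is a first-order quantity, and his bounds complement ours.

\subsection{Outline}

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:rates} derives rates from \eqref{eq:rough}. Sections~\ref{sec:full} and~\ref{sec:coord} describe the two versions of MetaRidge, and Sections~\ref{sec:analysis} and~\ref{sec:coordanalysis} analyze them. Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:conclusion} lists what remains open. The proofs for Sections~\ref{sec:rates} and~\ref{sec:lower} are in the appendix.

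\section{Setup}\label{sec:setup}

Round $t$ starts with the announcement of a nonempty compact convex domain $\W_t\subset\reals^d$. The learner plays $w_t\in\W_t$ and receives $g_t\in\partial f_t(w_t)$. Comparators range over $\bigcap_{t\le T}\W_t$. Norms are Euclidean, and $\|x\|_A^2=x^\top Ax$. The learner knows a number $D>0$ with $\|w\|\le D$ on every $\W_t$. Besides $\Rlin_T^u$, $V_T^u$ and $F_T$, we use
\[
G_t=\max_{s\le t}\|g_s\|,\qquad B_t=DG_t,\qquad Q_T=\frac{\tr F_T}{G_T^2},\qquad
U_T^u=\sum_{t=1}^T\|g_t\|^2\|w_t-u\|^2,
\]
with $G_0=0$. We assume $G_T>0$, since otherwise $\Rlin_T^u=0$. Then $1\le Q_T\le T$. The second argument of $\Rate$ may be a positive semi-definite matrix of any size, including a scalar, and $\Rate(0,\cdot)=0$.

\begin{lemma}\label{lem:rate}
The function $\Rate$ is jointly concave and nondecreasing in both arguments. For $v>0$ and every positive integer $r\ge\rk N$,
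\[
\Rate(v,\tr N)\le\Rate(v,N)\le\sqrt{vr\ln\Big(1+\frac{\tr N}{rv}\Big)}\le\sqrt{\tr N}.
\]
\end{lemma}
\begin{proof}
The square $\Rate^2$ is the perspective of the concave, nondecreasing function $\ln\det(I+N)$, and $v\ln(1+\lambda/v)$ is nondecreasing in $v$. The three inequalities follow from $\prod_i(1+x_i)\ge1+\sum_ix_i$, Jensen's inequality and $\ln(1+x)\le x$.
\end{proof}

We also use repeatedly that $\ln(1+x)\le\sqrt x$ for $x\ge0$.

\section{Fast Rates Examples}\label{sec:rates}

\citet{metagrad21} give two conditions under which a variance bound yields fast rates. We revisit both to show what \eqref{eq:rough} adds. In this section the domain is fixed, $D=1$ and all gradients have norm at most $1$. The $i$-th largest eigenvalue is written $\lambda_i$.

\subsection{Directional Derivative Condition}

The first condition asks for $a,b>0$ such that, for all $t$,
\begin{equation}\label{eq:curv}
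f_t(w_t)-f_t(u)\le a\,(w_t-u)^\top g_t-b\big((w_t-u)^\top g_t\big)^2 .
\end{equation}
It holds for exp-concave losses, and for any fixed convex loss with minimizer $u$.

\begin{theorem}\label{thm:curv}
Under \eqref{eq:curv}, bound \eqref{eq:rough} implies
\[
R_T^u\le\inf_{v\ge1}\Big\{bv+\frac{2500a^2}{b}\ln\det(I+F_T/v)\Big\}+9a\ln(1+T).
\]
If $\lambda_i(F_T)\le cTi^{-p}$ for all $i$ and some $p>1$, then $R_T^u=O(T^{1/(p+1)})$, with a constant that depends only on $a,b,c,p$.
\end{theorem}

This is the rate that Online Newton Step has for exp-concave losses when both its learning rate and its ridge are tuned with advance knowledge. For comparison, take the unit ball with $d=T$ and $\lambda_i(F_T)\asymp Ti^{-p}$. MetaGrad then uses $\eta=O(1)$, and the fraction in \eqref{eq:mggrid} is at least of order $(1+(\eta^2T)^{1/p})/\eta$. For every such $\eta$ this is $\Omega(\min\{T^{1/p},\sqrt T\})$, which exceeds $T^{1/(p+1)}$ by a power of $T$ for all $p>1$.

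\subsection{Bernstein Stochastic Gradients}

Now let the losses be i.i.d., and let $u^*$ minimize the expected loss. The Bernstein condition with exponent $\beta\in(0,1]$ and constant $c'$ requires, for all $w$ in the domain,
\begin{equation}\label{eq:bern}
\ex\big[\big((w-u^*)^\top\nabla f(w)\big)^2\big]\le c'\,\ex\big[(w-u^*)^\top\nabla f(w)\big]^\beta .
\end{equation}

\begin{theorem}\label{thm:bern}
Assume \eqref{eq:bern}, and that $\ex[\nabla f(w)\nabla f(w)^\top]\preceq\Sigma$ for all $w$, where $\lambda_i(\Sigma)\le ci^{-p}$ with $p>1$. Let $\beta'=\beta(1-1/p)$. Then \eqref{eq:rough} implies $\ex[R_T^{u^*}]=O(T^{(1-\beta')/(2-\beta')})$, with a constant that does not depend on $d$.
\end{theorem}

The exponent is below $1/2$ for all $\beta>0$ and $p>1$.

\section{Full Matrix Version of the MetaRidge Algorithm}\label{sec:full}

MetaRidge works with the clipped gradients $\bar g_t=(G_{t-1}/G_t)g_t$, taken to be zero if $G_t=0$. They satisfy $\|\bar g_t\|\le G_{t-1}$ and $\|g_t-\bar g_t\|\le G_t-G_{t-1}$. Points and gradients are lifted to $\reals^{d+1}$ by
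\[
\check u=(1,u/D),\qquad P_t=\big[\,w_t\ \ {-DI}\,\big]\in\reals^{d\times(d+1)},\qquad z_t=P_t^\top\bar g_t .
\]
Then $P_t\check u=w_t-u$. Hence, for $\|u\|\le D$,
\begin{equation}\label{eq:lift}
z_t^\top\check w_t=0\qquad\text{and}\qquad\Rlin_T^u\le\sum_{t=1}^Tz_t^\top\check u+2B_T .
\end{equation}

\subsection{Controller}

The controller maintains a vector $\theta_t$ such that $\theta_t^\top\check u$ bounds the clipped regret for every comparator $u$. It keeps $\theta_t$ in a compact convex \emph{safe set} $\Safe_t\subset\reals^{d+1}$, defined below from the first $t$ rounds.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{MetaRidge Full.} Set $\theta_0=0$. For $t=1,2,\ldots$:
\begin{enumerate}
\item Receive $\W_t$ and find a saddle point $(w_t,\hat\theta_t)$ of
\begin{equation}\label{eq:saddle}
\min_{w\in\W_t}\ \max_{\theta\in\Safe_{t-1}}\ (\theta-\theta_{t-1})^\top\check w .
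\end{equation}
\item Play $w_t$, receive $g_t$, and set $\theta_t=\hat\theta_t+z_t$.
\end{enumerate}
\end{minipage}}
\end{center}

The payoff in \eqref{eq:saddle} is affine in each argument, so a saddle point exists by the minimax theorem. One may read $\max_{\theta\in\Safe_{t-1}}\theta^\top\check w$ as the regret we are willing to have with respect to $w$. The controller plays the point for which the least of this allowance is left.

\subsection{$\epsilon$-Levels}

The variances $V$ and $U$ correspond to the matrices $M_t^1=z_tz_t^\top$ and $M_t^2=\|\bar g_t\|^2P_t^\top P_t$. By Cauchy--Schwarz and $P_tP_t^\top\preceq2D^2I$,
\begin{equation}\label{eq:M}
z_tz_t^\top\preceq M_t^j\preceq2B_{t-1}^2I\qquad(j=1,2).
\end{equation}
Let $N_t^1=D^2\sum_{s\le t}\bar g_s\bar g_s^\top$, let $\tau_t=\tr N_t^1$, and let $N_t^2$ be the scalar $\tau_t$. A \emph{level} is a pair $(j,\epsilon)$ with $j\in\{1,2\}$ and $\epsilon\in\{2^i:i\in\mathbb Z\}$. It is \emph{active} at time $t$ if $\epsilon\ge8B_t^2$, and \emph{expired} otherwise. Each level has the following quantities, whose dependence on $(j,\epsilon)$ we leave out of the notation:
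\begin{gather*}
A_t=\epsilon I+\sum_{s\le t}M_s^j,\qquad
c_t=\min_{u\in\reals^d}\|\check u\|_{A_t}^2,\qquad
L_t=\ln\frac{c_t}{\epsilon}+\ln\det\Big(I+\frac{N_t^j}{\epsilon}\Big),\\
s_t=\frac{\tau_t}{\epsilon},\qquad
K_t=3+\ln(1+s_t),\qquad
\rho_t=\frac{32B_t^2}{\epsilon},\qquad
\kappa_t=8+\sqrt{2\rho_tL_t}+\rho_tK_t .
\end{gather*}
All of them are nondecreasing in $t$, and $L_0=0$. The level aims for $\|\theta_t\|_{A_t^{-1}}^2\le2L_t$. The temperature $\kappa_t$ sets how softly this is enforced, and $K_t$ will be the cost of selecting the level. Define
\[
\phi_\kappa(y)=\kappa(e^{y/\kappa}-1),\qquad\mu(s)=\min\{4s,16\sqrt s\},
\]
and the potential
\begin{equation}\label{eq:potential}
\Psi_t(\theta)=\sum_{(j,\epsilon)}\epsilon^{3/4}\psi_t(\theta),\qquad
\psi_t(\theta)=
\begin{cases}
\phi_{\kappa_t}\big(\|\theta\|_{A_t^{-1}}^2-2L_t\big)&\text{if active at time $t$},\\
-\mu(s_t)&\text{if expired}.
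\end{cases}
\end{equation}
The safe set is $\Safe_t=\{\theta:\Psi_t(\theta)\le0\}$ if $B_t>0$, and $\Safe_t=\{0\}$ if $B_t=0$.

\subsection{Practical Considerations}

The state consists of $\theta_t$, $G_t$ and the two matrices $\sum_{s\le t}M_s^j$, which all levels share. Memory is therefore $O(d^2)$. Each round requires one convex-concave problem \eqref{eq:saddle}, which takes the place of MetaGrad's projections and which we assume is solved exactly. Once the two matrices are diagonalized, each term of \eqref{eq:potential} takes $O(d)$ operations in the eigenbasis. At most $\log_2t$ active values of $\epsilon$ lie below $\tau_t$, and the tail of the series decays geometrically. We make no claim that a round is as cheap as a round of MetaGrad.

\section{Coordinate MetaRidge}\label{sec:coord}

Suppose instead that the learner knows $D_1,\ldots,D_d>0$ with $|w_i|\le D_i$ on every $\W_t$. For each $i$, apply the definitions of Section~\ref{sec:full} in dimension one, with radius $D_i$, to the sequence $(w_{t,i},g_{t,i})$. This gives vectors $\check u_i,z_{t,i}\in\reals^2$, planar sets $\Safe_{t,i}$, and numbers $B_{T,i}$ and $Q_{T,i}$. \emph{MetaRidge Coord} starts from $\theta_{0,i}=0$. In round $t$ it finds a saddle point $(w_t,(\hat\theta_{t,i})_i)$ of
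\begin{equation}\label{eq:coordsaddle}
\min_{w\in\W_t}\ \max_{\theta_1\in\Safe_{t-1,1},\ldots,\theta_d\in\Safe_{t-1,d}}\ \sum_{i=1}^d(\theta_i-\theta_{t-1,i})^\top\check w_i ,
\end{equation}
plays $w_t$, and sets $\theta_{t,i}=\hat\theta_{t,i}+z_{t,i}$. Memory is $O(d)$. The inner maximum splits over coordinates, so $w_t$ minimizes a separable convex function over $\W_t$, just as in the projection step of diagonal AdaGrad \citep{adagrad}.

\section{Analysis of the Full Matrix Version of MetaRidge}\label{sec:analysis}

We show that the controller never leaves the safe set, and that every vector in that set certifies small regret. The lemmas of this section hold for arbitrary sequences $(w_t,g_t)$ with $\|w_t\|\le D$, however the points $w_t$ were chosen. This will matter in Section~\ref{sec:coordanalysis}.

\subsection{$\epsilon$-Levels}

\begin{lemma}[Stability]\label{lem:stab}
Every level satisfies
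\[
\|z_t\|_{A_t^{-1}}^2\le L_t-L_{t-1}\qquad\text{and}\qquad L_t\le2\ln\det(I+N_t^j/\epsilon)\le2s_t .
\]
\end{lemma}
\begin{proof}
Let $m\in\reals^d$ attain the minimum $c_t$, and let $H$ be the lower right $d\times d$ block of $A_t$. Thus $H=\epsilon I+N_t^1$ if $j=1$, and $H=(\epsilon+\tau_t)I$ if $j=2$. Write $x\in\reals^{d+1}$ as $x=x_0\check m+(0,q)$. Optimality of $m$ makes the cross term vanish, so $\|x\|_{A_t}^2=c_tx_0^2+\|q\|_H^2$. Therefore
\[
\|z_t\|_{A_t^{-1}}^2=\max_x\big(2z_t^\top x-\|x\|_{A_t}^2\big)=\frac{(z_t^\top\check m)^2}{c_t}+D^2\|\bar g_t\|_{H^{-1}}^2 .
\]
By \eqref{eq:M}, $c_t\ge\|\check m\|_{A_{t-1}}^2+(z_t^\top\check m)^2\ge c_{t-1}+(z_t^\top\check m)^2$, so the first term is at most $1-c_{t-1}/c_t$. The second term equals $1-\det(I+N_{t-1}^j/\epsilon)/\det(I+N_t^j/\epsilon)$, by the matrix determinant lemma if $j=1$ and directly if $j=2$. Applying $1-1/x\le\ln x$ to both gives the first claim. Taking $u=0$ shows $c_t\le\epsilon+\tau_t$. The second claim follows because $\ln(1+s_t)\le\ln\det(I+N_t^j/\epsilon)\le s_t$.
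\end{proof}

We need two facts about $\phi$. First, $\phi_\kappa(y)=\int_0^ye^{x/\kappa}\,dx$ is nonincreasing in $\kappa$, for either sign of $y$. Second, $\phi_\kappa(y)\ge\max\{y,-\kappa\}$. Using the first of these lower bounds for $s\le16$ and the second for $s\ge16$, we get
\begin{equation}\label{eq:floor}
\phi_\kappa(y)\ge-\mu(s)\qquad\text{whenever $y\ge-4s$ and $0<\kappa\le20+8\sqrt s$.}
\end{equation}
A level that is active at time $t$ has $\rho_t\le4$, so by Lemma~\ref{lem:stab}
\begin{equation}\label{eq:kappa}
\kappa_t\le8+4\sqrt{s_t}+4(3+\sqrt{s_t})=20+8\sqrt{s_t}.
\end{equation}

\begin{lemma}[Size of the safe set]\label{lem:size}
Let $B_t>0$. Then $\Psi_t$ is finite, convex and continuously differentiable, and $\Safe_t$ is a compact convex set containing $0$. For every $\theta\in\Safe_t$ and every level active at time $t$,
\[
\|\theta\|_{A_t^{-1}}^2\le2L_t+\kappa_tK_t\le\kappa_t^2/\rho_t .
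\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stab}, \eqref{eq:floor} and \eqref{eq:kappa}, every level satisfies $\psi_t\ge-\mu(s_t)$. If $\tau_t>0$, then
\[
\epsilon^{3/4}\mu(s_t)=8\tau_t^{3/4}\min\big\{(s_t/16)^{1/4},(s_t/16)^{-1/4}\big\}.
\]
For each $j$ we sum two geometric series with ratio $2^{-1/4}$ to get
\begin{equation}\label{eq:debt}
\sum_{(j,\epsilon)}\epsilon^{3/4}\mu(s_t)\le\frac{32\,\tau_t^{3/4}}{1-2^{-1/4}}\le202\,\tau_t^{3/4}.
\end{equation}
This also holds if $\tau_t=0$. In particular the expired levels contribute a finite constant to $\Psi_t$. As $\epsilon\to\infty$, both $\psi_t$ and $\nabla\psi_t$ are $O(1/\epsilon)$, uniformly on bounded sets. So the series converges and can be differentiated term by term. Each $\psi_t$ is convex with $\psi_t(0)\le0$, so $\Safe_t$ is closed and convex and contains $0$.

Let $\theta\in\Safe_t$ and fix an active level. By \eqref{eq:debt} the other levels sum to at least $-202\tau_t^{3/4}$, so $\psi_t(\theta)\le202s_t^{3/4}$. Inverting $\phi_{\kappa_t}$, and using $\kappa_t\ge8$ and $s^{3/4}\le(1+3s)/4$, we find
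\[
\|\theta\|_{A_t^{-1}}^2-2L_t\le\kappa_t\ln\Big(1+\tfrac{202}{8}s_t^{3/4}\Big)\le\kappa_t\ln\big(20(1+s_t)\big)\le\kappa_tK_t .
\]
Hence $\Safe_t$ is bounded. Finally, $\rho_t(2L_t+\kappa_tK_t)\le\kappa_t(\sqrt{2\rho_tL_t}+\rho_tK_t)\le\kappa_t^2$.
\end{proof}

Inequality \eqref{eq:debt} explains the prior. Its exponent has to be below $1$ for the large ridges to be summable, and above $1/2$ for the small ones.

\begin{lemma}[One step]\label{lem:step}
If $B_{t-1}>0$ and $\theta\in\Safe_{t-1}$, then
\[
\Psi_t(\theta+z_t)\le\Psi_{t-1}(\theta)+z_t^\top\nabla\Psi_{t-1}(\theta).
\]
\end{lemma}
\begin{proof}
We prove the inequality for each $\psi$ separately. For a level that is expired at time $t-1$ it reads $-\mu(s_t)\le-\mu(s_{t-1})$, which is true. So take a level that is active at time $t-1$. Write $M=M_t^j$, $\kappa=\kappa_{t-1}$, $x=A_{t-1}^{-1}\theta$ and $a=z_t^\top x$, and let
\[
y=\|\theta\|_{A_{t-1}^{-1}}^2-2L_{t-1},\qquad y^+=\|\theta+z_t\|_{A_t^{-1}}^2-2L_t .
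\]
Expanding $\theta+z_t=A_tx+(z_t-Mx)$ gives
\begin{equation}\label{eq:identity}
\|\theta+z_t\|_{A_t^{-1}}^2=\|\theta\|_{A_{t-1}^{-1}}^2+2a-x^\top Mx+\|z_t-Mx\|_{A_t^{-1}}^2 .
\end{equation}
By \eqref{eq:M} and $\epsilon\ge8B_{t-1}^2$ we have $M\preceq A_t/4$, and so $MA_t^{-1}M\preceq M/4$. The last term of \eqref{eq:identity} is therefore at most $2\|z_t\|_{A_t^{-1}}^2+\frac12x^\top Mx$. Since $x^\top Mx\ge a^2$, Lemma~\ref{lem:stab} yields
\[
y^+\le y+2a-a^2/2 .
\]
By Cauchy--Schwarz, \eqref{eq:M} and Lemma~\ref{lem:size},
\[
a^2\le\frac{\|z_t\|^2}{\epsilon}\,\|\theta\|_{A_{t-1}^{-1}}^2\le\frac{\rho_{t-1}}{16}\cdot\frac{\kappa^2}{\rho_{t-1}}=\frac{\kappa^2}{16}.
\]
So $\xi=2a/\kappa$ has $|\xi|\le1/2$, and $\kappa\ge8$ gives $(y^+-y)/\kappa\le\xi-\xi^2$. The inequality $e^{\xi-\xi^2}\le1+\xi$, valid for $\xi\ge-1/2$ \citep{cms07}, now gives
\[
\phi_\kappa(y^+)\le\phi_\kappa(y)+2ae^{y/\kappa}=\psi_{t-1}(\theta)+z_t^\top\nabla\psi_{t-1}(\theta).
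\]
It remains to check that $\psi_t(\theta+z_t)\le\phi_\kappa(y^+)$. If the level is still active at time $t$, this holds because $\kappa_t\ge\kappa$. If it has just expired, it holds by \eqref{eq:floor} with $s=s_t$, since $y^+\ge-4s_t$ and $\kappa\le20+8\sqrt{s_{t-1}}\le20+8\sqrt{s_t}$.
\end{proof}

\subsection{Controller}

\begin{lemma}[Invariance]\label{lem:inv}
If $\hat\theta$ maximizes $\theta^\top\check w_t$ over $\Safe_{t-1}$, then $\hat\theta+z_t\in\Safe_t$.
\end{lemma}
\begin{proof}
If $B_{t-1}=0$, then $\hat\theta=z_t=0\in\Safe_t$. Otherwise, by Lemma~\ref{lem:step}, it is enough to show $z_t^\top\nabla\Psi_{t-1}(\hat\theta)\le0$. If this failed, then $\Psi_{t-1}(\hat\theta-\delta z_t)<0$ for small $\delta>0$, so $\hat\theta-\delta z_t$ would be interior to $\Safe_{t-1}$. It would also be a maximizer, because $z_t^\top\check w_t=0$. But a nonzero linear function has no interior maximizer, and $\check w_t\ne0$.
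\end{proof}

\subsection{Composition}

For $\|u\|\le D$, define
\[
\Gamma_T(u)=100\min\Big\{\Rate\big(V_T^u\vee B_T^2,\,D^2F_T\big),\ \Rate\big(U_T^u\vee B_T^2,\,D^2\tr F_T\big)\Big\}+9B_T\ln(1+Q_T).
\]

\begin{lemma}[Choosing the ridge]\label{lem:tune}
If $\theta\in\Safe_T$ and $\|u\|\le D$, then $\theta^\top\check u+2B_T\le\Gamma_T(u)$.
\end{lemma}
\begin{proof}
We drop the subscript $T$. For $j=1$ let $v=V^u\vee B^2$ and $N=D^2F$. For $j=2$ let $v=U^u\vee B^2$ and $N=D^2\tr F$. In both cases put $\Lambda=\ln\det(I+N/v)$, and note that $\tr N=B^2Q$ and $B^2\le v\le4\tr N$. Choose the grid point $\epsilon\in[8v,16v)$. The level $(j,\epsilon)$ is active.

Clipping only shrinks gradients, and $\|\check u\|^2\le2$. Hence
\[
\|\check u\|_A^2\le v+2\epsilon\le\min\{33v,\tfrac{17}{8}\epsilon\},\qquad
L\le2\Lambda,\qquad
K\le3+\min\{\Lambda,\ln(1+Q)\}.
\]
By Lemma~\ref{lem:size} and the definition of $\kappa$,
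\[
\|\theta\|_{A^{-1}}^2\le2L+8K+K\sqrt{2\rho L}+\rho K^2\le\big(\sqrt{2L+8K}+K\sqrt\rho\big)^2 .
\]
As $2L+8K\le12(\Lambda+2)$ and $\rho\epsilon=32B^2$, Cauchy--Schwarz gives
\begin{align*}
\theta^\top\check u+2B&\le\sqrt{396\,v(\Lambda+2)}+\sqrt{68}\,BK+2B\\
&\le20\sqrt{v(\Lambda+2)}+27B+9B\ln(1+Q).
\end{align*}
By Lemma~\ref{lem:rate}, $\Lambda\ge\ln(5/4)>2/9$ and $v\Lambda\ge B^2\ln(1+Q)\ge B^2\ln2$. So the first two terms sum to at most $(20\sqrt{10}+27/\sqrt{\ln2})\sqrt{v\Lambda}\le100\,\Rate(v,N)$.
\end{proof}

\begin{theorem}[MetaRidge Full Regret Bound]\label{thm:main}
For every $T$ and every $u\in\bigcap_{t\le T}\W_t$, MetaRidge Full guarantees both
\begin{align}
\Rlin_T^u&\le100\sqrt{v\ln\det\Big(I+\frac{D^2F_T}{v}\Big)}+9B_T\ln(1+Q_T)&&\text{with }v=V_T^u\vee B_T^2,\label{eq:main}\\
\Rlin_T^u&\le100\sqrt{v\ln\Big(1+\frac{D^2\tr F_T}{v}\Big)}+9B_T\ln(1+Q_T)&&\text{with }v=U_T^u\vee B_T^2.\label{eq:mainU}
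\end{align}
\end{theorem}
\begin{proof}
In a saddle point of \eqref{eq:saddle}, $\hat\theta_t$ maximizes $\theta^\top\check w_t$ over $\Safe_{t-1}$. So $\theta_t\in\Safe_t$ for all $t\ge1$ by Lemma~\ref{lem:inv}, and $\theta_0\in\Safe_0$ by definition. The saddle point inequalities, tested with $u\in\W_t$ and $\theta_{t-1}\in\Safe_{t-1}$, give
\[
(\hat\theta_t-\theta_{t-1})^\top\check u\ \ge\ (\hat\theta_t-\theta_{t-1})^\top\check w_t\ \ge\ 0 .
\]
Hence $z_t^\top\check u\le(\theta_t-\theta_{t-1})^\top\check u$. Summing over $t$ and using \eqref{eq:lift} and Lemma~\ref{lem:tune}, we get $\Rlin_T^u\le\theta_T^\top\check u+2B_T\le\Gamma_T(u)$.
\end{proof}

Bounds \eqref{eq:rough} and \eqref{eq:worst} follow from \eqref{eq:main} by Lemma~\ref{lem:rate}. We record three further consequences.

\begin{corollary}\label{cor:main}
MetaRidge Full satisfies the following.
\begin{enumerate}
\item[(i)] $\Rlin_T^u\le109\,D\big(\sum_{t\le T}\|g_t\|^2\big)^{1/2}$.
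\item[(ii)] If $T\ge2$ and $v\ge V_T^u\vee B_T^2\ln(1+T)$, then $\Rlin_T^u\le113\,\Rate(v,D^2F_T)$.
\item[(iii)] If all losses are $\alpha$-strongly convex, then $R_T^u=O\big((G_T^2/\alpha+DG_T)\ln(1+T)\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $q=\ln(1+Q_T)\le\sqrt{Q_T}$. Part (i) follows from Lemma~\ref{lem:rate} and $B_T\sqrt{Q_T}=D\sqrt{\tr F_T}$. In part (ii) we have $v\ge V_T^u\vee B_T^2$, and
\[
\Rate(v,D^2F_T)^2\ge\Rate(B_T^2q,B_T^2Q_T)^2\ge B_T^2\,q\ln(1+\sqrt{Q_T})\ge B_T^2q^2/2 .
\]
So the last term of \eqref{eq:main} is at most $13\,\Rate(v,D^2F_T)$. In part (iii), $R_T^u\le\Rlin_T^u-\alpha U_T^u/(2G_T^2)$, while \eqref{eq:mainU} gives $\Rlin_T^u\le100(\sqrt{U_T^u}+B_T)\sqrt q+9B_Tq$. Now maximize over $U_T^u$.
\end{proof}

\subsubsection{Comparison with MetaGrad}

On the ball of radius $D$, with the recommended tuning, Theorem~4 of \citet{metagrad21} gives two bounds. They are of order $\sqrt{V_T^uZ}+B_TZ$ and at least $D\sqrt{\tr F_T\ln\ln T}$, where $Z\asymp r\ln(1+Q_T/r)+\ln\ln T$ and $r=\rk F_T$. By Lemma~\ref{lem:rate}, \eqref{eq:main} implies both up to an absolute constant.

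Their theorem is more general than ours in two respects. It allows unbounded domains. It also measures gradients by $b=\max_t\max_{w\in\W_t}|(w-w_t)^\top g_t|$, which can be much smaller than $B_T$ on an elongated domain. For a fixed full-dimensional domain $\W\ni0$ we can recover a bound in terms of $b$. By John's theorem, choose coordinates in which $\W-\W$ lies between the balls of radius $1$ and $\sqrt d$. This leaves $\Rlin_T^u$, $V_T^u$ and $b$ unchanged, and we may take $D=\sqrt d$ with $G_T\le2b$. Then \eqref{eq:main} and Lemma~\ref{lem:rate} give
\[
\Rlin_T^u=O\Big(\sqrt{V_T^u\,d\ln(1+T/d)}+bd\sqrt{\ln(1+T/d)}+b\sqrt d\ln(1+T)\Big).
\]

\subsubsection{A Single Level}\label{sec:single}

If a bound $v\ge V_T^u$ is known in advance, one ellipsoid is enough. Take $j=1$ and $\epsilon=v$, do not clip, and run the controller with $\Safe_t=\{\theta:\|\theta\|_{A_t^{-1}}^2\le L_t\}$. Then $x=A_{t-1}^{-1}\hat\theta_t$ is a multiple of $\check w_t$, so $a=0$ and $Mx=0$ in \eqref{eq:identity}. Lemma~\ref{lem:stab} does not rely on clipping, and shows that $\theta_t\in\Safe_t$. As in the proof of Theorem~\ref{thm:main},
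\[
\Rlin_T^u\le\theta_T^\top\check u\le\sqrt{3vL_T}\le\sqrt6\,\Rate(v,D^2F_T).
\]
The floor $B_T^2$ and the last term of \eqref{eq:main} are thus what we pay for not knowing $v$.

\section{Analysis of Coordinate MetaRidge}\label{sec:coordanalysis}

Let $V_{T,i}^{u_i}=\sum_{t\le T}(w_{t,i}-u_i)^2g_{t,i}^2$ and $F_{T,i}=\sum_{t\le T}g_{t,i}^2$.

\begin{theorem}[MetaRidge Coord Regret Bound]\label{thm:coord}
For arbitrary compact convex domains $\W_t\subseteq\prod_i[-D_i,D_i]$, every $T$ and every $u\in\bigcap_{t\le T}\W_t$, MetaRidge Coord guarantees
\[
\Rlin_T^u\le\sum_{i:F_{T,i}>0}\Big\{100\,\Rate\big(V_{T,i}^{u_i}\vee B_{T,i}^2,\,D_i^2F_{T,i}\big)+9B_{T,i}\ln(1+Q_{T,i})\Big\}.
\]
\end{theorem}
\begin{proof}
The maximum in \eqref{eq:coordsaddle} is over a product, so each $\hat\theta_{t,i}$ maximizes $\theta^\top\check w_{t,i}$ over $\Safe_{t-1,i}$. Lemma~\ref{lem:inv} gives $\theta_{t,i}\in\Safe_{t,i}$. As before, the saddle point inequalities give $\sum_i(\hat\theta_{t,i}-\theta_{t-1,i})^\top\check u_i\ge0$. Individual terms may be negative, but we need only the sum. Summing over $t$ and applying \eqref{eq:lift} in each coordinate yields
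\[
\Rlin_T^u\le\sum_i\big(\theta_{T,i}^\top\check u_i+2B_{T,i}\big).
\]
Coordinates with $F_{T,i}=0$ contribute zero, and Lemma~\ref{lem:tune} bounds the others.
\end{proof}

The estimates used for Corollary~\ref{cor:main} now give:

\begin{corollary}\label{cor:coord}
MetaRidge Coord satisfies both
\[
\Rlin_T^u=O\bigg(\sum_{i=1}^d\sqrt{V_{T,i}^{u_i}\ln(1+T)}+\sum_{i=1}^dB_{T,i}\ln(1+T)\bigg)
\quad\text{and}\quad
\Rlin_T^u\le109\sum_{i=1}^dD_i\sqrt{F_{T,i}} .
\]
\end{corollary}

These are the two guarantees of \citet[Corollary~2]{metagrad21}, without the restriction to rectangles and without the $\ln\ln T$. The variances involve the points actually played and the true gradients, which is what the reduction discussed there could not deliver. Their Theorem~9 on fast rates under the coordinate Bernstein condition therefore applies on every compact convex domain. This answers their question at the cost of one separable convex program over the domain per round. We do not claim $O(d)$ running time.

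\section{Lower Bounds}\label{sec:lower}

In this section the domain is a ball and the losses are linear, so $R_T^u=\Rlin_T^u$. The algorithm may know all parameters in the statements. We take it to be deterministic. For a randomized algorithm, the results apply to each value of its random bits.

\begin{theorem}[Every variance, every spectrum]\label{thm:lower}
Let the domain be the ball of radius $D$. Let $v,G>0$, let $F\succeq0$ be a $d\times d$ matrix, and let $T\ge\tr F/G^2+D^2\tr F/v+\rk F$. For every algorithm there are gradients $g_1,\ldots,g_T$ and a comparator $u$ such that
\[
\max_t\|g_t\|\le G,\qquad F_T\preceq F,\qquad V_T^u\le v,\qquad R_T^u\ge\tfrac1{15}\,\Rate(v,D^2F).
\]
\end{theorem}

With Section~\ref{sec:single}, this shows that the minimax regret under the three constraints is of order $\Rate(v,D^2F)$. By Corollary~\ref{cor:main}(ii), MetaRidge attains it simultaneously for all $F$ and all $v\ge D^2G^2\ln(1+T)$. For $D=G=1$, $v\ge1$ and $T\ge3d$, the choice $F=\frac{T}{3d}I$ shows that the first term of \eqref{eq:worst} is sharp, including the argument of its logarithm.

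An algorithm that does not know $v$ must also pay an additive term that grows with the dimension.

\begin{theorem}[The price of not knowing the variance]\label{thm:additive}
Let the domain be the unit ball in dimension $d=n+3$, with $n\ge1$, and let $T\ge2n$. For every algorithm there are gradients of norm at most $1$ and a comparator $u$ such that either
\[
R_T^u\ge\frac n4,\qquad\text{or}\qquad R_T^u=\frac{\sqrt n}{4}\ \text{ and }\ V_T^u\le\frac{n}{8T}.
\]
Consequently, fix $C$ and let $T=\lceil d^{3/2}\rceil$. Any guarantee $R_T^u\le C\,\Rate(V_T^u,F_T)+\Delta_d$ for all such gradients and all $u$ must have $\Delta_d\ge(\frac14-o(1))\sqrt d$ as $d\to\infty$.
\end{theorem}

For this horizon MetaRidge has $\Delta_d=O(\sqrt{d\ln d})$, by \eqref{eq:rough} and Lemma~\ref{lem:rate}.

\section{Conclusion and Possible Extensions}\label{sec:conclusion}

On the Euclidean ball, the optimal regret in terms of the variance and the gradient covariance is of order $\sqrt{v\ln\det(I+D^2F/v)}$. One algorithm attains it for all spectra and all variances above $D^2G^2\ln(1+T)$.

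Below that threshold two gaps remain. We do not know whether the term $B_T\ln(1+Q_T)$ is needed, and our additive term $\sqrt{d\ln(1+T/d)}$ exceeds the lower bound by the square root of a logarithm. The constants have not been optimized, and we have not run experiments. A practical version would need a fast approximate solver for \eqref{eq:saddle}, or a sketch of the two matrices. Extending the result to unbounded domains is a further open direction.

\appendix

\section{Proofs of the Fast Rates}

If $\lambda_i(N)\le cTi^{-p}$ for all $i$, with $p>1$, then for every $v>0$
\begin{equation}\label{eq:decay}
\ln\det(I+N/v)\le\int_0^\infty\ln\Big(1+\frac{cT}{v\,x^p}\Big)dx=\Big(\frac{cT}{v}\Big)^{1/p}\int_0^\infty\ln(1+x^{-p})\,dx,
\end{equation}
and the last integral is finite.

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Fix $v\ge1$ and let $\Lambda=\ln\det(I+F_T/v)$. Lemma~\ref{lem:rate} gives $\Rate(V_T^u\vee1,F_T)\le\Rate(V_T^u+v,F_T)\le\sqrt{(V_T^u+v)\Lambda}$. By \eqref{eq:curv}, $R_T^u\le a\Rlin_T^u-bV_T^u$. The first claim follows from \eqref{eq:rough} and
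\[
100a\sqrt{(V_T^u+v)\Lambda}\le b(V_T^u+v)+2500a^2\Lambda/b .
\]
For the second, use \eqref{eq:decay} with $v=T^{1/(p+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
Let $x=\ex[\Rlin_T^{u^*}]\ge\ex[R_T^{u^*}]$. We may assume $x\ge1$. The conditional means of $(w_t-u^*)^\top g_t$ are nonnegative, by convexity and optimality of $u^*$. So \eqref{eq:bern} and Jensen's inequality give $\ex[V_T^{u^*}]\le c'T^{1-\beta}x^\beta$. Also $\ex[F_T]\preceq T\Sigma$. By \eqref{eq:rough}, concavity and monotonicity of $\Rate$, and \eqref{eq:decay},
\[
x\le100\,\Rate\big((1+c')T^{1-\beta}x^\beta,\,T\Sigma\big)+9\ln(1+T)=O\Big(\sqrt{T^{1-\beta'}x^{\beta'}}+\ln(1+T)\Big).
\]
Solving for $x$ gives the claim. The logarithm is of lower order because $\beta'<1$.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling and rotating, assume $D=1$ and that $F\ne0$ is diagonal with entries $\lambda_i$. Let $l_i=\ln(1+\lambda_i/v)$, $\Lambda=\sum_il_i$ and $\pi_i=l_i/\Lambda$. A randomized adversary treats the coordinates with $\lambda_i>0$ one after another. For coordinate $i$ it plays multiples of the basis vector $e_i$ and selects $u_i\in[-\sqrt{\pi_i},\sqrt{\pi_i}]$. The remaining coordinates of $u$ are zero, so $\|u\|\le1$.

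\emph{Parameters.} Fix $i$, drop it from $\lambda_i,l_i,\pi_i$, and put
\[
s=\lambda/v,\qquad n=1+\lfloor\log_{16}(s\vee1)\rfloor,\qquad\omega^2=\frac{\pi v\min\{s,1\}}{9n}.
\]
There are $n$ stages $k=0,\ldots,n-1$. Stage $k$ starts with an interval $[c-h,c+h]$, where $h=4^{-k}\sqrt\pi$, and $c=0$ if $k=0$. It lasts $m=\lceil\omega^2/(hG)^2\rceil$ rounds and uses the step $\gamma=\omega/(h\sqrt m)\le G$.

\emph{One stage.} In each round let $\delta_t=w_{t,i}-c$, and draw an independent uniform sign $\xi_t$. If $|\delta_t|\le2h$, call the round \emph{near} and play $g_t=\gamma\xi_te_i$. Otherwise call it \emph{far} and play $g_t=(2h\gamma/\delta_t)e_i$. Let $X$ be the sum of the signs of the near rounds. The next interval is $[c-h,c-h/2]$ if $X\ge0$, and $[c+h/2,c+h]$ otherwise. After the last stage, let $u_i$ be the center of the resulting interval. It lies in all earlier intervals.

Write $r_t=(w_t-u)^\top g_t$. In a near round, $r_t=\gamma\xi_t(\delta_t-(u_i-c))$ and $|r_t|\le3\gamma h$. In a far round, $r_t=2\gamma h(1-(u_i-c)/\delta_t)\in[\gamma h,3\gamma h]$. So the stage adds at most $9m\gamma^2h^2=9\omega^2$ to the variance. Its regret is at least
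\[
\gamma\sum_{\text{near}}\xi_t\delta_t+\frac{\gamma h}{2}|X|+\gamma h\cdot\#\{\text{far rounds}\}
\ \ge\ \gamma\sum_{\text{near}}\xi_t\delta_t+\frac{\gamma h}{2}\Big|\sum_{\text{all}}\xi_t\Big| .
\]
The first sum has mean zero, since $\delta_t$ is determined before $\xi_t$ is drawn. A sum of $m$ independent signs has expected absolute value at least $\sqrt{m/2}$ \citep{szarek}. So the expected regret of the stage is at least $\omega/\sqrt8$.

\emph{Constraints.} Coordinate $i$ adds at most $9n\omega^2\le\pi v$ to the variance, so $V_T^u\le v$. Every gradient has norm at most $\gamma\le G$. The squared gradients in coordinate $i$ sum to at most
\[
\sum_{k=0}^{n-1}\frac{16^k\omega^2}{\pi}\le\frac{16}{15}(s\vee1)\frac{v\min\{s,1\}}{9}\le\lambda .
\]
As $F_T$ is diagonal, $F_T\preceq F$. The same sum shows that coordinate $i$ uses at most $\lambda/G^2+n\le\lambda/G^2+\lambda/v+1$ rounds. So at most $T$ rounds are used in total, and we pad with zero gradients. All of this holds for every outcome of the signs.

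\emph{Regret.} We have $n\min\{s,1\}\ge l/3$. Indeed $l\le s$ if $s<1$, and $l\le\ln(1+16^n)\le3n$ otherwise. The expected regret in coordinate $i$ is therefore at least
\[
\frac{n\omega}{\sqrt8}=\sqrt{\frac{\pi v\,n\min\{s,1\}}{72}}\ge\sqrt{\frac{\pi vl}{216}}=l\sqrt{\frac{v}{216\Lambda}} .
\]
Summing over $i$ gives $\ex[R_T^u]\ge\sqrt{v\Lambda/216}\ge\Rate(v,F)/15$. Some outcome of the signs attains at least this value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Let $m=T-n\ge n$. In round $t$ choose $y_t=\alpha_te_1+\beta_te_2$ orthogonal to $w_t$, scaled so that $\alpha_t,\beta_t\in[-1,1]$ and at least one of them equals $1$.
\begin{itemize}
\item If $\alpha_t=1$, call the round \emph{large}. Play $g_t=-(y_t+q_t)/2$, where $q_t$ is a unit vector orthogonal to $e_1$, $e_2$, $w_t$ and all earlier $q_s$.
\item Otherwise $\beta_t=1$. Call the round \emph{small} and play $g_t=-\frac{n}{4m}y_t$.
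\end{itemize}
Stop after $n$ large rounds or $m$ small ones, whichever comes first, and pad with zero gradients. Each $q_t$ is subject to at most $n+2<d$ linear constraints, so it exists. In all rounds $\|g_t\|\le1$ and $w_t^\top g_t=0$.

If there are $n$ large rounds, the regret with respect to $e_1$ is at least $n/2-n/4=n/4$. Otherwise there are $m$ small rounds and at most $n-1$ large ones, so
\[
u=\frac1{\sqrt n}\Big(e_2-\sum_{s\text{ large}}\beta_sq_s\Big)
\]
lies in the unit ball. The term $(w_t-u)^\top g_t$ is $0$ in every large round and $\sqrt n/(4m)$ in every small round. Hence $R_T^u=\sqrt n/4$ and $V_T^u=n/(16m)\le n/(8T)$.

For the last claim, let $T=\lceil d^{3/2}\rceil$ and apply Lemma~\ref{lem:rate}. In the first case $\Rate(V_T^u,F_T)\le\sqrt T=O(d^{3/4})$, so $\Delta_d\ge n/4-O(d^{3/4})$. In the second case $\Rate(V_T^u,F_T)=O(d^{1/4}\sqrt{\ln d})$, so $\Delta_d\ge\sqrt n/4-o(\sqrt d)$.
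\end{proof}

\end{document}
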